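\documentclass[10pt,leqno,final]{amsart}
\usepackage{amsfonts,amssymb,mathtools}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\ZZ}{\mathcal{Z}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\Sol}{\mathcal{S}}
\newcommand{\Measure}{\mathfrak{M}}
\newcommand{\Prob}{\mathfrak{P}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\weak}{\rightharpoonup^*}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\interior}{int}
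\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\title[The Bilevel Kantorovich Problem with Sampled Data]{The Bilevel Kantorovich Problem with Sampled Data and Ulam's Problem for Optimal Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the bilevel Kantorovich problem in which an optimal transport plan is fitted, in total variation, to $n$ random origin--destination pairs in $\R^d\times\R^d$. Solving it amounts to finding a largest $c$-cyclically monotone subset of the sample. For $d=1$, this is Ulam's problem on longest increasing subsequences. We prove a law of large numbers and a limit shape theorem in every dimension and for every twisted, non-degenerate cost of class $C^2$. If origins and destinations are independent with compactly supported densities, then a largest subset has $(\kappa_d+o(1))\sqrt n$ points, where $\kappa_d$ depends neither on the cost nor on the marginals. Its empirical measure converges to the optimal transport plan between the marginals, and so do the solutions of the bilevel problem. For dependent data, the limit is described by another bilevel Kantorovich problem with an entropy objective. As a consequence, $\sqrt n$ is the threshold for the number of exact measurements from which the bilevel problem identifies an unknown marginal in the presence of $n$ corrupted ones.
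\end{abstract}

\maketitle

\section{Introduction}

We investigate the following instance of the bilevel Kantorovich problem of Hillbrecht and Meyer \cite{HM22}:
\begin{equation}\tag{BK$_n$}\label{eq:BKn}
\left\{\quad
\begin{aligned}
\inf_{\pi,\mu_1}\quad & \|\pi-\pi_n^{\mathrm d}\|_{\Measure(\Omega)}\\
\text{s.t.}\quad & \mu_1\in\Prob(\Omega_1),\\
&\pi\in\argmin\Big\{\int_\Omega c\dd\tilde\pi\colon \tilde\pi\in\Pi(\mu_1,\mu_{2,n}^{\mathrm d})\Big\}.
\end{aligned}\right.
\end{equation}
Here $\pi_n^{\mathrm d}=\frac1n\sum_{j=1}^n\delta_{Z_j}$ is the empirical measure of $n$ recorded origin--destination pairs in $\Omega=\Omega_1\times\Omega_2\subset\R^d\times\R^d$, and $\mu_{2,n}^{\mathrm d}$ is its second marginal. Tracking in total variation is the application that motivates \cite{HM22}: an unknown first marginal is to be identified from inaccurate measurements of a transport process. That paper proves that solutions exist, and \cite{HMM22} studies their approximation by quadratic regularization. They leave open what the solutions actually identify. We answer this question for measurements drawn independently from a density $\rho$.

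A plan is optimal if and only if its support is $c$-cyclically monotone. The optimal value of \eqref{eq:BKn} is therefore $2-2L_n/n$, where
\[
L_n\coloneqq\max\{\#S\colon S\subset\{Z_1,\dots,Z_n\}\text{ is $c$-cyclically monotone}\},
\]
and every solution passes through a subset of this size. For $d=1$ and the quadratic cost, $L_n$ is the length of the longest increasing subsequence, whose growth is the subject of Ulam's problem. For uniform samples, Hammersley \cite{Ham72} showed that $L_n/\sqrt n$ converges, and Logan and Shepp \cite{LS77} and Vershik and Kerov \cite{VK77} identified the limit as $2$. Deuschel and Zeitouni \cite{DZ95} found a variational formula and the limiting curves for regular non-uniform densities. Theirs is the closest earlier result.

Several other versions of Ulam's problem have been studied, among them chains in the coordinatewise order \cite{BW88}, convex chains \cite{AB09}, and high-dimensional permutations \cite{LS18}. In all of these the optimal object is a curve. For the number of random points on a Lipschitz or H\"older surface, growth exponents were determined in \cite{ADHT05}. We know of no earlier limit theorem for cyclically monotone subsets when $d\ge2$. There are two obstacles. First, the constraint involves cycles of every length and does not come from an order, so that admissible sets in neighboring boxes cannot be concatenated. Second, on the line a monotone change of variables makes the marginals uniform, and the admissible sets depend on $c$ only through the sign of $\partial_{xy}c$. In higher dimensions neither reduction is available.

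Nevertheless, the answer turns out to be universal. If $\rho$ is the product of the densities of two measures $\nu_1$ and $\nu_2$, we show that, almost surely,
\begin{equation}\label{eq:intro}
\frac{L_n}{\sqrt n}\to\kappa_d,\qquad \frac1{L_n}\sum_{z\in S_n}\delta_z\weak\pi^*,\qquad \pi_n\weak\pi^*.
\end{equation}
Here $S_n$ is any largest cyclically monotone subset, $\pi_n$ is any solution of \eqref{eq:BKn}, and $\pi^*$ is the optimal transport plan between $\nu_1$ and $\nu_2$. The constant $\kappa_d\in[1-1/e,\,4/\log5]$ depends only on the dimension. Thus the bilevel problem reconstructs the optimal plan even though the recorded pairing is entirely random. For general $\rho$, the limit is governed by the bilevel problem \eqref{eq:BKinf} below. Equivalently, $L_n/\sqrt n$ converges to $\kappa_d$ times the supremum of
\[
\int\sqrt{\rho(x,T(x))\,|\det\nabla T(x)|}\dd x
\]
over optimal transport maps $T$. For product densities this integral is the volume of the graph of $T$ in the pseudo-Riemannian metric of Kim, McCann, and Warren \cite{KMW10}, who proved that the optimal map between $\nu_1$ and $\nu_2$ maximizes it. Our result shows that their volume counts sample points.

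We overcome the first obstacle by a strengthened form of cyclical monotonicity, called flatness. Flat sets can be glued, and by Alexandrov's theorem every cyclically monotone set is locally flat up to a negligible part. For the second obstacle, a Taylor expansion of $c$ on small fixed boxes is not enough, because its error exceeds the margins by which the cycles of a large sample are decided. We pass instead to boxes that contain a bounded number of points on average. These boxes depend on the unknown optimizer, and we control the number of possible choices by the metric entropy of convex functions.

The remainder of the introduction fixes the notation and the assumptions, and Section~\ref{sec:prelim} recalls the tools we need. Section~\ref{sec:reduction} reduces \eqref{eq:BKn} to the study of $L_n$ and determines its order of growth. In Section~\ref{sec:cell} we construct $\kappa_d$ from the quadratic cost. Section~\ref{sec:main} treats general costs. It ends with the main result, Theorem~\ref{thm:main}, and with the threshold for identification from corrupted data, Corollary~\ref{cor:threshold}.

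\subsection{Notation and Standing Assumptions}

\subsubsection*{Domains}
The sets $\Omega_1,\Omega_2\subset\R^d$ are compact, have non-empty interior, and have boundaries of Lebesgue measure zero. We write $P_i$ for the projection of $\Omega\coloneqq\Omega_1\times\Omega_2$ onto $\Omega_i$, $|A|$ for the Lebesgue measure of a set $A$, and $A^r$ for its open $r$-neighborhood. We set $Q\coloneqq[-\frac12,\frac12]^d$. Functions of the form $(a\oplus b)(x,y)=a(x)+b(y)$ are called \emph{separable}, and $(a\otimes b)(x,y)\coloneqq a(x)b(y)$.

\subsubsection*{Marginals}
We denote the Borel probability measures by $\Prob$ and the total variation norm by $\|\cdot\|_{\Measure(\Omega)}$. The set of non-negative couplings of $\mu_1$ and $\mu_2$ is $\Pi(\mu_1,\mu_2)$, and $\Sol(\mu_1,\mu_2)$ is the subset of those that minimize $\int c\dd\pi$.

\subsubsection*{Cost Function}
The cost $c$ is of class $C^2$ near $\Omega$. After a cut-off, we may assume that $c\in C^2_c(\R^{2d})$. It is \emph{non-degenerate}, i.e., $\det\nabla^2_{xy}c\neq0$ on $\Omega$, and \emph{twisted}, i.e., $\nabla_xc(x,\cdot)$ is injective on $\Omega_2$ for all $x\in\Omega_1$ and $\nabla_yc(\cdot,y)$ is injective on $\Omega_1$ for all $y\in\Omega_2$. By compactness, these conditions imply
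\begin{equation}\label{eq:twist}
|y-y'|\le C\,|\nabla_xc(x,y)-\nabla_xc(x,y')|\qquad\forall\,x\in\Omega_1,\ y,y'\in\Omega_2,
\end{equation}
and the same with the variables exchanged. The model case is $c_0(x,y)\coloneqq\frac12|x-y|^2$. Unless stated otherwise, $C$ is a generic constant depending only on $c$ and $\Omega$.

\subsubsection*{Measurements}
For $i=1,2$, let $\nu_i\in\Prob(\Omega_i)$ have a density $f_i\in L^1(\Omega_i)$, on which no further condition is imposed. Let $w\in C(\Omega)$ be non-negative and such that $\rho\coloneqq w\,(f_1\otimes f_2)$ is a probability density. The points $Z_1,Z_2,\dots$ are independent with density $\rho$, and $\ZZ_n\coloneqq\{Z_1,\dots,Z_n\}$. The Poisson point process on $\R^{2d}$ with constant intensity $\lambda$ is denoted by $\Xi_\lambda$.

\section{Preliminaries}\label{sec:prelim}

Given a function $D$ of $(x,y)$, a set $S$ is $D$-cyclically monotone, or \emph{$D$-monotone} for short, if all distinct points $(x_1,y_1),\dots,(x_m,y_m)\in S$, $m\ge1$, satisfy
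\begin{equation}\label{eq:mono}
\sum_{j=1}^mD(x_j,y_j)\le\sum_{j=1}^mD(x_{j+1},y_j),\qquad x_{m+1}\coloneqq x_1.
\end{equation}
Adding a separable function to $D$ does not affect this property. Let $\DD$ be the set of \emph{reduced costs} $D=c-\varphi\oplus\psi\in C(\Omega)$, where
\begin{equation}\label{eq:conj}
\varphi(x)=\min_{y\in\Omega_2}\big(c(x,y)-\psi(y)\big),\qquad
\psi(y)=\min_{x\in\Omega_1}\big(c(x,y)-\varphi(x)\big).
\end{equation}
Every $D\in\DD$ is non-negative, and each of the functions $D(x,\cdot)$ and $D(\cdot,y)$ has a zero.

\begin{lemma}[{\cite[Theorems~5.10 and 5.20]{Vil09}, \cite[Section~1.6]{San15}}]\label{lem:OT}
A subset of $\Omega$ is $c$-monotone if and only if it is contained in $\{D=0\}$ for some $D\in\DD$. A finite non-negative measure on $\Omega$ is an optimal plan between its marginals if and only if its support is $c$-monotone. This property is preserved under weak-$*$ convergence.
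\end{lemma}

We use \eqref{eq:conj} to define $\varphi$ and $\psi$ on all of $\R^d$. They are Lipschitz continuous, uniformly in $D$. If $\Lambda$ bounds the Hessian of $c$, then $\frac\Lambda2|\cdot|^2-\varphi$ and $\frac\Lambda2|\cdot|^2-\psi$ are convex. Moreover, $\|D-\tilde D\|_{C(\Omega)}\le2\|\varphi-\tilde\varphi\|_{C(\Omega_1)}$. Bronshtein \cite{Bro76} proved that a uniformly bounded and uniformly Lipschitz class of convex functions on a cube in $\R^d$ is covered by $\exp(C\varepsilon^{-d/2})$ balls of radius $\varepsilon$ in the supremum norm. Together with the Arzel\`a--Ascoli theorem, this gives the following.

\begin{lemma}\label{lem:net}
The set $\DD$ is compact in $C(\Omega)$. For $\varepsilon\in(0,1]$, it contains an $\varepsilon$-net with at most $\exp(C\varepsilon^{-d/2})$ elements.
\end{lemma}

The next lemma restates the almost everywhere differentiability of optimal maps in a symmetric form. We include the short argument.

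\begin{lemma}\label{lem:regular}
For every $D\in\DD$, there are null sets $N_i\subset\Omega_i$ with the following properties.

\emph{(i)} For $x\notin N_1$ and $y\notin N_2$, each of $D(x,\cdot)$ and $D(\cdot,y)$ has exactly one zero. The zeros $(x,y)$ of $D$ with $x\notin N_1$ and $y\notin N_2$ form the graph of an injective Borel map $T\colon G\to\interior\Omega_2$, where $G\subset\interior\Omega_1$.

\emph{(ii)} For $x_0\in G$ and $y_0=T(x_0)$, there are invertible matrices $R_1,R_2$ with $R_1^\top R_2=-\nabla^2_{xy}c(x_0,y_0)$ and
\begin{equation}\label{eq:expansion}
D(x,y)=c_0\big(R_1(x-x_0),R_2(y-y_0)\big)+o(|x-x_0|^2+|y-y_0|^2).
\end{equation}
The zeros $(x,y)$ of $D$ satisfy $R_2(y-y_0)=R_1(x-x_0)+o(|x-x_0|)$ as $x\to x_0$.

\emph{(iii)} With $J_T(x_0)\coloneqq|\det R_1|/|\det R_2|$, we have $\int_G(\chi\circ T)J_T\dd x=\int_{T(G)}\chi\dd y$ for all Borel functions $\chi\ge0$.
\end{lemma}

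\begin{proof}
By Alexandrov's theorem \cite[Theorem~14.25]{Vil09}, $\varphi$ and $\psi$ have second-order Taylor expansions outside Borel null sets $N_1\supset\partial\Omega_1$ and $N_2\supset\partial\Omega_2$. If $x\notin N_1$ and $D(x,y)=0$, then $\nabla_xc(x,y)=\nabla\varphi(x)$, which determines $y$. The same holds with the variables exchanged, and (i) follows.

At $(x_0,y_0)$, the Taylor polynomial of $D$ is a non-negative quadratic form $q(\xi,\zeta)$ in $\xi=x-x_0$ and $\zeta=y-y_0$. Its mixed part is non-degenerate, so $q(0,\cdot)$ is positive definite. Completing the square gives $q=\frac12|R_1\xi-R_2\zeta|^2+q_1(\xi)$ with $q_1\ge0$ and $R_1^\top R_2=-\nabla^2_{xy}c(x_0,y_0)$. For every $x$ near $x_0$, the function $D(x,\cdot)$ has zeros, and by (i) they tend to $y_0$ as $x\to x_0$. At these zeros $q(\xi,\zeta)=o(|\xi|^2+|\zeta|^2)$. This first implies $\zeta=O(|\xi|)$, and then $q_1=0$ and $R_2\zeta=R_1\xi+o(|\xi|)$, which proves (ii). In particular, $T$ is differentiable relative to $G$ with derivative $R_2^{-1}R_1$, and (iii) is the area formula for such maps, see \cite[Section~5.5]{AGS08}.
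\end{proof}

Finally, consider a measurable family of finite point sets that is closed under taking subsets. The associated \emph{configuration function} $\Phi$ assigns to a finite set the largest cardinality of a subset that belongs to the family.

\begin{lemma}[{\cite{BLM00}}]\label{lem:conc}
Let $\Phi$ be a configuration function evaluated at finitely many independent, almost surely distinct points. Then $\E e^{\theta\Phi}\le\exp\big((e^\theta-1)\,\E\Phi\big)$ for all $\theta\in\R$.
\end{lemma}

By binomial approximation, the same holds for Poisson processes with integrable intensity. We use two consequences, both based on $e^\theta\le1+\theta+\theta^2$ for $|\theta|\le1$. By Jensen's inequality,
\begin{equation}\label{eq:max}
\E\max_{j\le N}\Phi_j\le\theta^{-1}\log N+(1+\theta)\max_{j\le N}\E\Phi_j\qquad\forall\,\theta\in(0,1].
\end{equation}
By Markov's inequality and the Borel--Cantelli lemma,
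\begin{equation}\label{eq:as}
\E\Phi_n=O(\sqrt n)\quad\Longrightarrow\quad(\Phi_n-\E\Phi_n)/\sqrt n\to0\quad\text{almost surely}.
\end{equation}

\section{Reduction to a Combinatorial Problem and its Order of Growth}\label{sec:reduction}

The first lemma is deterministic and holds for any $n$ distinct measurements.

\begin{lemma}\label{lem:reduction}
Problem \eqref{eq:BKn} has a solution, and its optimal value is $2-2L_n/n$. If $(\pi,\mu_1)$ is a solution, then $\supp\pi\cap\ZZ_n$ is a $c$-monotone set with $L_n$ elements.
\end{lemma}

\begin{proof}
For feasible $\pi$, Lemma~\ref{lem:OT} yields
\[
\|\pi-\pi_n^{\mathrm d}\|_{\Measure(\Omega)}=2-2\sum_{j=1}^n\min\{\pi(\{Z_j\}),\tfrac1n\}\ge2-\tfrac2n\,\#(\supp\pi\cap\ZZ_n)\ge2-\tfrac2nL_n .
\]
Conversely, let $D\in\DD$ vanish at $L_n$ of the measurements. Replace every other measurement $(x,y)$ by a zero $(x',y)$ of $D$. The empirical measure of the resulting points is feasible and attains the bound.
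\end{proof}

For a non-negative $g\in L^1(\Omega)$, let $\ell(g)$ be the expected size of a largest $c$-monotone subset of a Poisson process on $\Omega$ with intensity $g$. By superposition, $\ell$ is increasing and subadditive. The following bound is Kingman's argument for increasing subsequences \cite{Kin73}, which uses only exchangeability.

\begin{lemma}\label{lem:first}
Let $(x_1,y_1),\dots,(x_k,y_k)$ have a joint density on $\Omega^k$. Almost surely, the $k!$ numbers $\sum_jc(x_j,y_{\sigma(j)})$, with $\sigma$ a permutation, are distinct. Moreover,
\begin{equation}\label{eq:first}
\ell(g_1\otimes g_2)\le\frac4{\log5}\sqrt{\|g_1\|_{L^1}\|g_2\|_{L^1}}\qquad\text{for all non-negative }g_i\in L^1(\Omega_i).
\end{equation}
\end{lemma}

\begin{proof}
If $\sigma(j)\ne\sigma'(j)$, the difference of the two sums has a non-vanishing gradient in $x_j$ by the twist condition, so its zero set is null.

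A set of $k$ pairs is $c$-monotone if and only if the identity is an optimal assignment. For independent samples from a product measure, permuting the second components preserves the law. This event therefore has probability exactly $1/k!$. Put $a=\|g_1\|_{L^1}\|g_2\|_{L^1}$. The number $\NN_k$ of $c$-monotone $k$-subsets of the Poisson process then has mean $a^k/k!^2$. If $L$ is the largest size of a monotone subset, then $\NN_k\ge\binom Lk$. Hence
\[
\E\,5^L\le\sum_{k\ge0}4^k\,\E\NN_k\le\Big(\sum_{k\ge0}\frac{(2\sqrt a)^k}{k!}\Big)^2=e^{4\sqrt a},
\]
and Jensen's inequality gives \eqref{eq:first}.
\end{proof}

The order $\sqrt n$ requires no geometry at all. The next result is not used later, but it covers the general setting of \cite{HM22}, including unequal dimensions. Its lower bound adapts the planting argument of \cite{MNSZ22}.

\begin{proposition}\label{prop:order}
In place of the standing assumptions, let $\Omega_1,\Omega_2$ be compact metric spaces, let $c$ be continuous, and let the $Z_j$ be independent with law $\nu_1\otimes\nu_2$. Suppose that, for every $k$, the assignment problem for $Z_1,\dots,Z_k$ almost surely has a unique solution. Then, almost surely,
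\[
\frac14\le\liminf_{n\to\infty}\frac{L_n}{\sqrt n}\le\limsup_{n\to\infty}\frac{L_n}{\sqrt n}\le\frac4{\log5}.
\]
\end{proposition}

\begin{proof}
By \eqref{eq:as}, it suffices to bound $\E L_n$. The number $\NN_k$ of monotone $k$-subsets has mean $m_k=\binom nk/k!\le n^k/k!^2$, so the upper bound follows as above.

Fix $a\in(0,\frac12)$ and put $k=\lfloor a\sqrt n\rfloor$. Let $\mathbb Q$ be the law of the sample conditioned on $\ZZ_k$ being monotone. By symmetry,
\[
\mathbb Q(\NN_k\le\varepsilon m_k)=m_k^{-1}\,\E\big[\NN_k\mathbf 1_{\{\NN_k\le\varepsilon m_k\}}\big]\le\varepsilon\qquad\forall\,\varepsilon>0.
\]
Let $\NN'$ count the monotone $k$-subsets that have at least $k/2$ points in $\ZZ_k$. The part of such a subset outside $\ZZ_k$ is monotone as well, whence
\[
\frac{\E_{\mathbb Q}\NN'}{m_k}\le\frac1{m_k}\sum_{j\ge k/2}\binom kj\binom{n-k}{k-j}\frac1{(k-j)!}\le\sum_{j\ge k/2}\binom kj\Big(\frac{k^2}n\Big)^j\le(2a)^k\to0 .
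\]
Thus $\mathbb Q(\NN_k>\NN')\to1$. On this event, $\{Z_{k+1},\dots,Z_n\}$ has a monotone subset with more than $k/2$ points. The conditioning does not change the law of these points, so $\liminf\E L_n/\sqrt n\ge a/2$.
\end{proof}

\section{The Cell Problem for the Quadratic Cost}\label{sec:cell}

For $K>0$, we call a finite set $S$ \emph{$(D,K)$-flat} if it is $D$-monotone and, in addition,
\begin{equation}\label{eq:flat}
\sum_{j=1}^mD(x_j,y_j)\le K+\sum_{j=1}^{m-1}D(x_{j+1},y_j)
\end{equation}
for all $m\ge1$ and all distinct $(x_1,y_1),\dots,(x_m,y_m)\in S$. In other words, the term that closes the cycle in \eqref{eq:mono} may be replaced by $K$. Taking $m=1$ shows that $|x-y|\le\sqrt{2K}$ on a $(c_0,K)$-flat set.

\begin{lemma}\label{lem:glue}
Let $S_1,\dots,S_N$ be disjoint $(D,K)$-flat sets. Suppose that $D(x',y)\ge K$ whenever $(x,y)$ and $(x',y')$ belong to different sets $S_i$. Then their union is $(D,K)$-flat.
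\end{lemma}

\begin{proof}
Consider a cycle or a path that meets several sets $S_i$. Split it into maximal runs of consecutive points from the same set, and apply \eqref{eq:flat} to each run. For every run that has a successor, $K$ is at most the term $D(x_{j+1},y_j)$ that leaves the run. Summation gives \eqref{eq:mono} for a cycle and \eqref{eq:flat} for a path.
\end{proof}

For a bounded Borel set $V\subset\R^d$, let $F_K(\lambda,V)$ be the expected size of a largest $(c_0,K)$-flat subset of $\Xi_\lambda\cap(V\times\R^d)$. Dilating and translating both variables gives
\begin{equation}\label{eq:scaling}
F_K(\lambda,V)=F_{a^2K}(a^{-2d}\lambda,\,aV+v)\qquad\forall\,a>0,\ v\in\R^d.
\end{equation}
Since $F_K$ increases with $K$, we may define
\begin{equation}\label{eq:kappa}
\kappa(K)\coloneqq\limsup_{\lambda\to\infty}\frac{F_K(\lambda,Q)}{\sqrt\lambda},\qquad\kappa_d\coloneqq\lim_{K\searrow0}\kappa(K).
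\end{equation}

\begin{lemma}\label{lem:kappa}
We have $1-1/e\le\kappa_d\le4/\log5$.
\end{lemma}

\begin{proof}
The flat sets in question lie in $Q\times(1+2\sqrt{2K})Q$, so \eqref{eq:first} for $c_0$ gives the upper bound.

For the lower bound, let $r$ be the radius of a ball of volume $\lambda^{-1/2}$. Call $(x,y)\in\Xi_\lambda$ a candidate if $x\in Q$ and $|x-y|\le r$. The first components of the candidates form a Poisson process of intensity $\sqrt\lambda$ on $Q$. Retain a candidate $(x,y)$ if every other candidate $(x',y')$ satisfies $|x'-y|\ge|x-y|$. The retained set is $(c_0,r^2/2)$-flat, as one sees by comparing the sums term by term. By Mecke's formula, its expected size is at least
\[
\lambda\int_0^{\lambda^{-1/2}}e^{-\sqrt\lambda\,v}\dd v=(1-1/e)\sqrt\lambda .
\]
Since $r\to0$ as $\lambda\to\infty$, the claim follows.
\end{proof}

\begin{lemma}\label{lem:tiling}
For all $\lambda,\varepsilon>0$, there is a $K>0$ such that, for every parallelepiped $V$,
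\[
\liminf_{t\to\infty}t^{-d}F_K(\lambda,tV)\ge(1-\varepsilon)\,\kappa_d\sqrt\lambda\,|V| .
\]
\end{lemma}

\begin{proof}
Let $\eta\in(0,1)$ and choose $M$ with $F_\eta(M,Q)\ge(1-\eta)\kappa_d\sqrt M$. Put $a=(M/\lambda)^{1/(2d)}$ and $K=\eta a^2$. By \eqref{eq:scaling}, $F_K(\lambda,aQ+v)\ge(1-\eta)\kappa_d\sqrt\lambda\,a^d$ for all $v$. The set $tV$ contains $(1+o(1))\,t^d|V|\,a^{-d}(1+2\sqrt{2\eta})^{-d}$ translates of $aQ$ with mutual distances at least $2\sqrt{2K}$. If $(x,y)$ and $(x',y')$ belong to $(c_0,K)$-flat sets over different translates, then $|x'-y|\ge\sqrt{2K}$. Hence Lemma~\ref{lem:glue} applies, and it remains to choose $\eta$ small.
\end{proof}

We now show that the restriction to flat sets in \eqref{eq:kappa} loses nothing.

\begin{proposition}\label{prop:quadratic}
Let $A,B\subset\R^d$ be compact, and let $\Phi_\lambda$ be the size of a largest $c_0$-monotone subset of $\Xi_\lambda\cap(A\times B)$. Then $\limsup_{\lambda\to\infty}\lambda^{-1/2}\,\E\Phi_\lambda\le\kappa_d\sqrt{|A|\,|B|}$.
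\end{proposition}

\begin{proof}
We apply Section~\ref{sec:prelim} with $c=c_0$ and with $\Omega_1=\Omega_2$ a closed ball containing $A\cup B$. Fix $\eta>0$ and $D\in\DD$, and let $G'\coloneqq\{x\in G\cap A\colon T(x)\in B\}$. For $x_0\in G'$, $y_0=T(x_0)$, and $r>0$, introduce the coordinates and sets
\begin{gather*}
\xi=R_1(x-x_0)/r,\qquad\zeta=R_2(y-y_0)/r,\\
V=\{x\colon\xi\in Q\},\qquad U=\{(x,y)\colon\xi\in\interior Q,\ \zeta\in\interior(2Q)\}.
\end{gather*}
Since $R_1^\top R_2=I$, the function $c_0(\xi,\zeta)-r^{-2}c_0(x,y)$ is separable, the process $\Xi_\lambda$ has intensity $\lambda r^{2d}$ in the new coordinates, and $r^d=|V|\sqrt{J_T(x_0)}$. By Lemma~\ref{lem:regular} and Lebesgue's differentiation theorem, the following hold for almost every $x_0\in G'$ and all small $r$:
\begin{itemize}
\item $U\subset\Omega$, and $|r^{-2}D(x,y)-c_0(\xi,\zeta)|\le\eta/2$ on $U$;
\item every zero $(x,y)$ of $D$ with $x\in\interior V$ lies in $U$;
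\item $r^d\le(1+\eta)\int_{V\cap G'}\sqrt{J_T}\dd x$.
\end{itemize}
Vitali's covering theorem allows the eccentricity of the covering sets to depend on the point \cite[Chapter~IV, \S3]{Sak37}. It provides countably many disjoint sets $V_i$ of this kind that cover almost all of $G'$. By the Cauchy--Schwarz inequality and Lemma~\ref{lem:regular}(iii),
\begin{equation}\label{eq:sumr}
\sum_ir_i^d\le(1+\eta)\int_{G'}\sqrt{J_T}\dd x\le(1+\eta)\sqrt{|A|\,|B|}.
\end{equation}
The compact set $\{D=0\}\cap(A\times B)$ is covered by the corresponding open sets $U_i$ together with $O_1\times\R^d$ and $\R^d\times O_2$, where $O_1,O_2$ are open sets of measure at most $\eta^2$. We pass to a finite subcover. On the uncovered part of $A\times B$, the function $D$ is bounded away from zero. Choose $\delta>0$ below this bound and below the finitely many numbers $\eta r_i^2/2$.

Let $S\subset A\times B$ be a finite set on which some $\tilde D\in\DD$ with $\|\tilde D-D\|_{C(\Omega)}<\delta$ vanishes. Then $S$ is contained in the finite cover. On the product set $U_i$, the function $e(\xi,\zeta)\coloneqq c_0(\xi,\zeta)-r_i^{-2}\tilde D(x,y)$ is separable and bounded in modulus by $\eta$. It satisfies $e\le c_0$, with equality on $S$. Hence $S\cap U_i$ is $c_0$-monotone in the coordinates $(\xi,\zeta)$, and its points satisfy
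\[
\sum_{j=1}^mc_0(\xi_j,\zeta_j)-\sum_{j=1}^{m-1}c_0(\xi_{j+1},\zeta_j)\le\sum_{j=1}^me(\xi_j,\zeta_j)-\sum_{j=1}^{m-1}e(\xi_{j+1},\zeta_j)=e(\xi_1,\zeta_m)\le\eta .
\]
Thus $S\cap U_i$ is $(c_0,\eta)$-flat. Let $\Phi_\lambda^D$ be the largest size of such a set $S\subset\Xi_\lambda$. This is a configuration function. Using \eqref{eq:kappa} and \eqref{eq:sumr} on the sets $U_i$, and \eqref{eq:first} on the two remaining sets, we get
\[
\limsup_{\lambda\to\infty}\lambda^{-1/2}\,\E\Phi_\lambda^D\le\kappa(\eta)(1+\eta)\sqrt{|A|\,|B|}+C\eta .
\]
The open balls of radius $\delta=\delta(D)$ cover the compact set $\DD$. By Lemma~\ref{lem:OT}, $\Phi_\lambda$ is therefore the maximum of $\Phi^D_\lambda$ over a finite set of reduced costs that does not depend on $\lambda$. Apply \eqref{eq:max} with $\theta=\eta$, let $\lambda\to\infty$, and then let $\eta\searrow0$.
\end{proof}

\section{Asymptotics of the Sampled Bilevel Problem}\label{sec:main}

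We return to a general cost and show that the constant $\kappa_d$ of the quadratic cost governs both the upper and the lower bound.

\subsection{The Upper Bound for General Costs}

We first cut a thin neighborhood of a monotone set into small product sets whose projections do not overlap. This must be done uniformly over $\DD$, so Lemma~\ref{lem:regular} cannot be used. For $D\in\DD$, $r>0$, and $(x,y)\in\Omega$, define the non-empty compact sets
\begin{align*}
\mathsf Y_r(x)&\coloneqq\{y'\in\Omega_2\colon D(x',y')\le r^2\text{ for some }x'\in\Omega_1\text{ with }|x'-x|\le r\},\\
\mathsf X_r(y)&\coloneqq\{x'\in\Omega_1\colon D(x',y')\le r^2\text{ for some }y'\in\Omega_2\text{ with }|y'-y|\le r\}.
\end{align*}
Both set-valued maps have closed graphs, which ensures the measurability needed below. The following estimate is a variant of the bound on the oscillation of subdifferentials in \cite{CDM24}.

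\begin{lemma}\label{lem:osc}
For all $D\in\DD$ and $r\in(0,1]$,
\[
\int_{\Omega_1}\diam\mathsf Y_r(x)\dd x+\int_{\Omega_2}\diam\mathsf X_r(y)\dd y\le Cr .
\]
\end{lemma}

\begin{proof}
By symmetry, it suffices to treat the first integral. The function $u=\frac\Lambda2|\cdot|^2-\varphi$ is the maximum of the convex functions $u_y=\frac\Lambda2|\cdot|^2-c(\cdot,y)+\psi(y)$, $y\in\Omega_2$, and $u-u_y=D(\cdot,y)$ on $\Omega_1$. With $b=2\sqrt d\,r$, put
\[
\Delta(x)\coloneqq\sum_{i=1}^d\big(u(x+be_i)+u(x-be_i)-2u(x)\big)\ge0 .
\]
Integrate the $i$-th summand over a cube containing $\Omega_1$. In direction $e_i$, everything cancels except for first differences of $u$ on two layers of width $b$. Since $u$ is Lipschitz on bounded sets, uniformly in $D$, this gives $\int_{\Omega_1}\Delta\dd x\le Cr^2$.

Fix $x\in\Omega_1$ and $p\in\partial u(x)$, and let $v(z)=u(z)-u(x)-p\cdot(z-x)\ge0$. We have $v\le\Delta(x)$ at the points $x\pm be_i$. By convexity, the same bound holds on the closed ball of radius $2r$ around $x$. Let $y\in\mathsf Y_r(x)$, choose $x'$ as in the definition, and put $p'=\nabla u_y(x')$. From $u\ge u_y$ and the convexity of $u_y$ we obtain
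\[
v(z)\ge v(x')-r^2+(p'-p)\cdot(z-x')\qquad\forall\,z\in\R^d.
\]
Maximizing over $|z-x'|\le r$ gives $|p'-p|\le\Delta(x)/r+r$. Consequently,
\[
|\Lambda x-\nabla_xc(x,y)-p|\le\Delta(x)/r+Cr\qquad\forall\,y\in\mathsf Y_r(x).
\]
By \eqref{eq:twist}, $\diam\mathsf Y_r(x)\le C(\Delta(x)/r+r)$, and integration finishes the proof.
\end{proof}

\begin{lemma}\label{lem:cut}
Let $D\in\DD$, $\tau\in(0,1)$, $h\in(0,d^{-1/2}]$, and $r=\tau h$. Then
\[
\{D\le r^2\}\subset(A_0\times\Omega_2)\cup(\Omega_1\times B_0)\cup\bigcup_{i=1}^mQ_i\times B_i ,
\]
where $|A_0|+|B_0|\le C\tau$, the $Q_i$ are disjoint cubes of side $h$ that meet $\Omega_1$, and $B_1,\dots,B_m\subset\Omega_2$ are non-empty Borel sets with diameters at most $h/\tau$ and mutual distances at least $r$.
\end{lemma}

\begin{proof}
Consider a grid of half-open cubes of side $h$. Let $B_0$ consist of those $y\in\Omega_2$ for which $\mathsf X_r(y)$ is not contained in a single cube. If the grid is shifted uniformly at random, a given $y$ belongs to $B_0$ with probability at most $d\diam\mathsf X_r(y)/h$. By Lemma~\ref{lem:osc}, we can thus fix a grid for which $|B_0|\le C\tau$.

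For a cube $E$ of this grid, let $B_E\coloneqq\{y\in\Omega_2\colon\mathsf X_r(y)\subset E\}$. If $D(x,y)\le r^2$ and $y\notin B_0$, then $(x,y)\in E\times B_E$ for some $E$. If $|y-y'|\le r$, any zero of $D(\cdot,y)$ lies in $\mathsf X_r(y)\cap\mathsf X_r(y')$. Hence different sets $B_E$ have distance at least $r$.

Let $A_0$ be the union of the sets $E\cap\Omega_1$ with $\diam B_E>h/\tau$. For $y\in B_E$, the function $D(\cdot,y)$ has a zero in $E$. Therefore $B_E\subset\mathsf Y_{\sqrt d\,h}(x)$ for all $x\in E\cap\Omega_1$. Lemma~\ref{lem:osc} and Markov's inequality give $|A_0|\le C\tau$. The remaining cubes with $B_E\neq\emptyset$ are the $Q_i$.
\end{proof}

\begin{proposition}\label{prop:upper}
For all non-negative $g_i\in L^1(\Omega_i)$,
\[
\limsup_{n\to\infty}n^{-1/2}\,\ell(n\,g_1\otimes g_2)\le\kappa_d\sqrt{\|g_1\|_{L^1}\|g_2\|_{L^1}}.
\]
\end{proposition}

\begin{proof}
For non-negative $\tilde g_i$ we have
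\[
g_1\otimes g_2\le\tilde g_1\otimes\tilde g_2+|g_1-\tilde g_1|\otimes g_2+\tilde g_1\otimes|g_2-\tilde g_2|.
\]
By subadditivity and \eqref{eq:first}, it therefore suffices to treat $g_i\in C_c(\R^d)$, with the norms taken over $\R^d$ and the Poisson process restricted to $\Omega$. In this proof, $C$ may also depend on $g_1$ and $g_2$.

Fix $\tau\in(0,1)$ and a large number $M$, and put
\[
h\coloneqq(M/n)^{1/(2d)},\qquad r\coloneqq\tau h .
\]
For $D\in\DD$, let $\Phi^D$ be the size of a largest $c$-monotone subset of the Poisson process inside $\{D\le r^2\}$. We bound $\E\Phi^D$ by means of Lemma~\ref{lem:cut}, where $m\le Ch^{-d}=C\sqrt{n/M}$. All terms $o(\cdot)$ refer to $n\to\infty$ with $\tau$ and $M$ fixed, and are uniform in $D$ and $i$.

\emph{Step 1: Replacing the cost in one cell.}
Choose $(x_i,y_i)\in(Q_i\cap\Omega_1)\times B_i$, let $H_i=-\nabla^2_{xy}c(x_i,y_i)$, and use the coordinates $\xi=(x-x_i)/h$ and $\zeta=H_i(y-y_i)/h$. They map $Q_i\times B_i$ to a set $\hat Q_i\times\hat B_i$ inside a fixed ball $\mathcal B$ of radius $C/\tau$, and $\hat Q_i$ is a unit cube. Since $\nabla^2c$ is uniformly continuous, $h^{-2}c(x,y)$ equals $c_0(\xi,\zeta)+o(1)$ uniformly on $\mathcal B$, up to a separable function. For large $n$, the transformed intensity is at most
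\[
\lambda_i\coloneqq\frac{Ma_ib_i}{|\det H_i|},\qquad a_i\coloneqq g_1(x_i)+\tau,\quad b_i\coloneqq g_2(y_i)+\tau,
\]
and $\tau^2M/C\le\lambda_i\le CM$. We may thus realize the transformed process as a subset of $\Xi_{\lambda_i}\subset\Xi_{CM}$.

The law of $\Xi_{CM}\cap\mathcal B$ does not depend on $n$, $D$, or $i$. Almost surely, this set has finitely many cycles of length at least two, and by Lemma~\ref{lem:first} none of them gives equality in \eqref{eq:mono} for $c_0$. Outside an event of probability $o(1)$, the transformed cost and $c_0$ therefore have the same monotone subsets. The exceptional event contributes $o(1)$ to the expectation, because $\#(\Xi_{CM}\cap\mathcal B)$ is integrable. Up to $o(1)$, the contribution of the cell is thus at most the expected size of a largest $c_0$-monotone subset of $\Xi_{\lambda_i}\cap(\hat Q_i\times\hat B_i)$.

\emph{Step 2: The bound for one cell.}
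Translating $\xi$ alone preserves $c_0$-monotonicity, so we may replace $\hat Q_i$ by $Q$. Fix a grid whose cubes have diameter less than $\tau/(2\max_\Omega\|(\nabla_{xy}^2c)^{-1}\|)$. Enlarge $\hat B_i$ to the union of the closed cubes that meet it. This union lies in the image of $B_i^{r/2}$, so its measure is at most $h^{-d}|\det H_i|\,|B_i^{r/2}|$. It also belongs to a finite family of compact sets that is determined by $\tau$. We apply Proposition~\ref{prop:quadratic} to each member of this family. If $M\ge M_0(\tau)$, the expected contribution of the cell is then at most
\begin{multline*}
\sqrt{\lambda_i}\Big(\kappa_d\sqrt{h^{-d}|\det H_i|\,|B_i^{r/2}|}+\tau\Big)+o(1)\\
\le\kappa_d\sqrt n\,\sqrt{a_i|Q_i|}\sqrt{b_i|B_i^{r/2}|}+C\tau\sqrt M+o(1),
\end{multline*}
where we used $Mh^{-d}=n|Q_i|$.

\emph{Step 3: Summation.}
The cubes $Q_i$ are disjoint, and so are the sets $B_i^{r/2}$. They lie in a fixed bounded set, and their diameters tend to zero. Hence, for large $n$,
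\[
\sum_ia_i|Q_i|\le\|g_1\|_{L^1}+C\tau,\qquad\sum_ib_i|B_i^{r/2}|\le\|g_2\|_{L^1}+C\tau .
\]
By \eqref{eq:first}, the sets $A_0\times\Omega_2$ and $\Omega_1\times B_0$ contribute at most $C\sqrt{\tau n}$. The Cauchy--Schwarz inequality now gives
\[
\sup_{D\in\DD}\E\Phi^D\le\Big(\kappa_d\sqrt{\|g_1\|_{L^1}\|g_2\|_{L^1}}+C\sqrt\tau+o(1)\Big)\sqrt n .
\]

\emph{Step 4: Maximization over $\DD$.}
By Lemma~\ref{lem:net}, $\DD$ has an $r^2$-net whose cardinality has logarithm at most $Cr^{-d}=C\tau^{-d}\sqrt{n/M}$. By Lemma~\ref{lem:OT}, every $c$-monotone set lies in $\{D\le r^2\}$ for some $D$ in this net. Inequality \eqref{eq:max} with $\theta=\tau$ yields
\[
\limsup_{n\to\infty}\frac{\ell(n\,g_1\otimes g_2)}{\sqrt n}\le\frac C{\tau^{d+1}\sqrt M}+(1+\tau)\Big(\kappa_d\sqrt{\|g_1\|_{L^1}\|g_2\|_{L^1}}+C\sqrt\tau\Big).
\]
Let $M\to\infty$ and then $\tau\searrow0$.
\end{proof}

\subsection{The Lower Bound for General Costs}

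With the notation of Lemma~\ref{lem:regular}, we associate with $D\in\DD$ the volume
\[
\VV(D)\coloneqq\int_G\sqrt{\rho(x,T(x))\,J_T(x)}\dd x .
\]
By Lemma~\ref{lem:regular}(iii) and $J_T>0$, preimages of null sets under $T$ are null. Hence $\VV(D)$ does not depend on the representatives of $f_1$ and $f_2$.

\begin{proposition}\label{prop:lower}
For every $D\in\DD$, we have $\liminf_{n\to\infty}n^{-1/2}\,\E L_n\ge\kappa_d\,\VV(D)$.
\end{proposition}

\begin{proof}
Fix $t\in\mathbb N$, put $s=n^{-1/(2d)}$, and partition $\R^d$ into half-open cubes $E$ of side $ts$. Call a finite set $S\subset\Omega$ \emph{admissible for $E$} if it is $(D,ts^2)$-flat and each $(x,y)\in S$ satisfies
\begin{equation}\label{eq:admissible}
x\in E\qquad\text{and}\qquad D(x',y)\ge ts^2\quad\forall\,x'\in\Omega_1\setminus E .
\end{equation}
Let $\Phi_n(E)$ be the largest size of an admissible subset of $\ZZ_n$, and let $E_n(x)$ be the cube that contains $x$. Lemma~\ref{lem:glue} gives $L_n\ge\sum_E\Phi_n(E)$. As $|E|=t^d/\sqrt n$, it follows that
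\[
\frac{\E L_n}{\sqrt n}\ge\int_Gt^{-d}\,\E\Phi_n(E_n(x))\dd x .
\]
By two applications of Fatou's lemma, it suffices to prove that
\begin{equation}\label{eq:pointwise}
\liminf_{t\to\infty}\,\liminf_{n\to\infty}\,t^{-d}\,\E\Phi_n(E_n(x_0))\ge\kappa_d\sqrt{\rho(x_0,y_0)\,J_T(x_0)}
\end{equation}
for almost every $x_0\in G$, where $y_0=T(x_0)$. We may assume that $x_0$ and $y_0$ are Lebesgue points of $f_1$ and $f_2$, and that $\rho(x_0,y_0)>0$.

Use the coordinates $\xi=R_1(x-x_0)/s$ and $\zeta=R_2(y-y_0)/s$. By \eqref{eq:expansion}, $s^{-2}D$ converges locally uniformly to $c_0(\xi,\zeta)$. The intensity of the transformed sample converges in $L^1_{\mathrm{loc}}$ to the constant
\[
\lambda\coloneqq\rho(x_0,y_0)/|\det R_1\det R_2| .
\]
By the Poisson approximation of the binomial distribution, the law of the transformed sample on any bounded window converges in total variation to that of $\Xi_\lambda$. Up to its boundary, $E_n(x_0)$ becomes $v_n+tV$, where $V=R_1Q$ and $(v_n)$ is bounded.

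Let $\varepsilon\in(0,1)$ and take $K$ from Lemma~\ref{lem:tiling}. Let $t>K$ be so large that the distance from $(1-\varepsilon)tV$ to the complement of $tV$ exceeds $\sqrt{2K}+\sqrt{2t}$. Pass to a subsequence that realizes the inner limit inferior in \eqref{eq:pointwise} and along which $v_n\to v$. Let $S$ be a largest $(c_0,K)$-flat subset of $\Xi_\lambda$ whose first components lie in $v+(1-\varepsilon)tV$. It is contained in a deterministic bounded window.

We claim that, almost surely, $S$ is admissible for $E_n(x_0)$ for all large $n$, once it is mapped back to the original coordinates. By Lemma~\ref{lem:first}, its cycle inequalities for $c_0$ with $m\ge2$ are strict. Since $K<t$, local uniform convergence shows that $S$ is $(s^{-2}D,t)$-flat for large $n$. The first condition in \eqref{eq:admissible} holds because $v_n\to v$. Suppose that the second one fails for some $(\xi,\zeta)\in S$ and infinitely many $n$. Then there are $x^n\in\Omega_1\setminus E_n(x_0)$ with $D(x^n,y_0+sR_2^{-1}\zeta)<ts^2$. As $x_0$ is the only zero of $D(\cdot,y_0)$, we get $x^n\to x_0$. By \eqref{eq:expansion}, the coordinates $\xi^n$ of $x^n$ satisfy
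\[
\tfrac12|\xi^n-\zeta|^2\le t+o(|\xi^n|^2+1).
\]
Hence $\limsup|\xi^n-\xi|\le\sqrt{2t}+\sqrt{2K}$. By the choice of $t$, this forces $x^n\in E_n(x_0)$ for large $n$, a contradiction. The claim is proved.

Apply the convergence in total variation to $\min\{\Phi_n,N\}$, computed from the points in the window. Fatou's lemma and the limit $N\to\infty$ give
\[
\liminf_{n\to\infty}\E\Phi_n(E_n(x_0))\ge\E\,\#S=F_K\big(\lambda,(1-\varepsilon)tV\big).
\]
By Lemma~\ref{lem:tiling}, the left-hand side of \eqref{eq:pointwise} is therefore at least $(1-\varepsilon)^{d+1}\kappa_d\sqrt\lambda\,|\det R_1|$. Since $\lambda|\det R_1|^2=\rho(x_0,y_0)J_T(x_0)$ and $\varepsilon$ is arbitrary, \eqref{eq:pointwise} follows.
\end{proof}

\subsection{Convergence of Optimal Values and Solutions}

The limit problem is again a bilevel Kantorovich problem, now with both marginals as upper-level variables:
\begin{equation}\tag{BK$_\infty$}\label{eq:BKinf}
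\left\{\quad
\begin{aligned}
\inf_{\pi,\mu_1,\mu_2}\quad&\EE(\pi)\coloneqq\Ent(\mu_1|\nu_1)+\Ent(\mu_2|\nu_2)-\int_\Omega\log w\dd\pi\\
\text{s.t.}\quad&\mu_1\in\Prob(\Omega_1),\quad\mu_2\in\Prob(\Omega_2),\quad\pi\in\Sol(\mu_1,\mu_2).
\end{aligned}\right.
\end{equation}
Here $\Ent(\mu|\nu)=\int\log\frac{\mathrm d\mu}{\mathrm d\nu}\dd\mu$ if $\mu\ll\nu$, and $\Ent(\mu|\nu)=\infty$ otherwise. All three terms of $\EE$ are bounded from below. The infimum $\EE_*$ is finite: take a product set of positive $\nu_1\otimes\nu_2$-measure on which $w$ is bounded away from zero, and let $\mu_1,\mu_2$ be the normalized restrictions of $\nu_1,\nu_2$ to its factors. For a finite set $S$, we write $\pi_S\coloneqq(\#S)^{-1}\sum_{z\in S}\delta_z$.

\begin{theorem}\label{thm:main}
Problem \eqref{eq:BKinf} has a solution. With the constant $\kappa_d$ from \eqref{eq:kappa}, which depends only on $d$, the following statements hold almost surely.

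\emph{(i)} The optimal value of \eqref{eq:BKn} is $2-2L_n/n$, and
\[
\lim_{n\to\infty}\frac{L_n}{\sqrt n}=\kappa_d\,e^{-\EE_*/2}=\kappa_d\max_{D\in\DD}\VV(D).
\]

\emph{(ii)} If $S_n\subset\ZZ_n$ are $c$-monotone sets with $\#S_n=L_n-o(\sqrt n)$, then every weak-$*$ accumulation point of $(\pi_{S_n})$ solves \eqref{eq:BKinf}.

\emph{(iii)} If $(\pi_n,\mu_1^n)$ solves \eqref{eq:BKn}, then for every weak-$*$ accumulation point $\bar\pi$ of $(\pi_n)$ there is a solution $\hat\pi$ of \eqref{eq:BKinf} such that $\supp\bar\pi\cup\supp\hat\pi$ is $c$-monotone.

\emph{(iv)} If $w\equiv1$, i.e., if origins and destinations are independent, then for all sequences as in \emph{(ii)} and \emph{(iii)},
\[
\frac{L_n}{\sqrt n}\to\kappa_d,\qquad\pi_{S_n}\weak\pi^*,\qquad(\pi_n,\mu_1^n)\weak(\pi^*,\nu_1),
\]
where $\pi^*$ is the unique element of $\Sol(\nu_1,\nu_2)$.
\end{theorem}

\begin{proof}
\emph{Step 1: Upper bounds on product sets.}
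Let $A\subset\Omega_1$ and $B\subset\Omega_2$ be intersections of the domains with finite unions of open rational boxes. For $\varepsilon>0$, we can couple $\ZZ_n$ with a Poisson process of intensity $(1+\varepsilon)n\rho$ that contains it, except with exponentially small probability. On $A\times B$, we bound $w$ by its supremum and apply Proposition~\ref{prop:upper} and \eqref{eq:as}. Almost surely, for all of the countably many pairs $(A,B)$,
\begin{equation}\label{eq:boxes}
\limsup_{n\to\infty}\,\max_S\frac{\#(S\cap(A\times B))}{\sqrt n}\le\kappa_d\Big(\nu_1(A)\,\nu_2(B)\sup_{A\times B}w\Big)^{1/2},
\end{equation}
where $S$ ranges over the $c$-monotone subsets of $\ZZ_n$. The case $A\times B=\Omega$ also shows that $L_n$ and $\E L_n$ are $O(\sqrt n)$.

\emph{Step 2: The lower bound.}
Let $\pi$ be feasible for \eqref{eq:BKinf} with $\EE(\pi)<\infty$, put $u_i=\mathrm d\mu_i/\mathrm d\nu_i$, and let $D\in\DD$ vanish on $\supp\pi$. Both marginals are absolutely continuous, so $\pi$ is concentrated on the graph of the injective map $T$. By Lemma~\ref{lem:regular}(iii), $u_1f_1=((u_2f_2)\circ T)\,J_T$ almost everywhere on $G$. Jensen's inequality then gives
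\begin{equation}\label{eq:jensen}
\VV(D)\ge\int_\Omega\sqrt{\frac w{u_1\otimes u_2}}\dd\pi\ge e^{-\EE(\pi)/2}.
\end{equation}
By Proposition~\ref{prop:lower} and \eqref{eq:as}, almost surely,
\begin{equation}\label{eq:liminf}
\liminf_{n\to\infty}\frac{L_n}{\sqrt n}\ge\kappa_d\sup_{D\in\DD}\VV(D)\ge\kappa_d\,e^{-\EE_*/2}>0 .
\end{equation}
From now on, we fix a realization for which \eqref{eq:boxes} and \eqref{eq:liminf} hold and $\pi_n^{\mathrm d}$ converges weakly-$*$ to the sampling law.

\emph{Step 3: Limits of monotone subsets.}
Let $S_n$ be as in (ii). The measures $n^{-1/2}\sum_{z\in S_n}\delta_z$ are bounded. Let $\sigma$ be their weak-$*$ limit along a subsequence, and let $\alpha\coloneqq\sigma(\Omega)$. Then $L_n/\sqrt n\to\alpha$ along this subsequence, so $\alpha>0$. Approximating compact sets from outside in \eqref{eq:boxes}, we find
\begin{equation}\label{eq:sigma}
\sigma(A\times B)^2\le\kappa_d^2\,\nu_1(A)\,\nu_2(B)\sup_{A\times B}w\qquad\text{for all compact }A\subset\Omega_1,\ B\subset\Omega_2 .
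\end{equation}
In particular, the marginals of $\sigma$ have densities $v_i$ with respect to $\nu_i$. By Lemmas~\ref{lem:OT} and \ref{lem:regular}, $\supp\sigma$ is $c$-monotone and $\sigma$ is concentrated on the graph of an injective map $T$. We claim that
\begin{equation}\label{eq:density}
v_1\otimes v_2\le\kappa_d^2\,w\qquad\sigma\text{-a.e.}
\end{equation}
Suppose not. Since $w$ is continuous, there are rational numbers $a,b>0$ and a rational box $U$ with $ab>\kappa_d^2\sup_{U\cap\Omega}w$ such that the set of points $(x,T(x))\in U$ with $v_1(x)>a$ and $v_2(T(x))>b$ has positive $\sigma$-measure. Take a compact subset $\Gamma$ of positive measure, and put $A=P_1\Gamma$ and $B=P_2\Gamma$. Because $T$ is injective,
\[
\sigma(A\times B)=\sigma(A\times\Omega_2)=\sigma(\Omega_1\times B)=\sigma(\Gamma)>0 .
\]
It follows that $\sigma(A\times B)^2\ge ab\,\nu_1(A)\nu_2(B)>0$. As $A\times B\subset U$, this contradicts \eqref{eq:sigma} and proves \eqref{eq:density}.

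The measure $\hat\pi\coloneqq\sigma/\alpha$ is the limit of $\pi_{S_n}$ along the subsequence, and it is feasible for \eqref{eq:BKinf}. By \eqref{eq:density},
\[
\EE(\hat\pi)=\int_\Omega\log\frac{v_1\otimes v_2}{\alpha^2w}\dd\hat\pi\le2\log\frac{\kappa_d}\alpha .
\]
Together with \eqref{eq:liminf}, we obtain
\[
\alpha\le\kappa_d\,e^{-\EE(\hat\pi)/2}\le\kappa_d\,e^{-\EE_*/2}\le\kappa_d\sup_{D\in\DD}\VV(D)\le\alpha .
\]
Equality holds throughout. Thus $\hat\pi$ solves \eqref{eq:BKinf}, and by \eqref{eq:jensen} the supremum of $\VV$ is attained. Every subsequence has a further subsequence to which this argument applies. With Lemma~\ref{lem:reduction}, this proves (i) and (ii).

\emph{Step 4: Solutions of the bilevel problem.}
Let $\pi_n\weak\bar\pi$ along a subsequence, and put $S_n=\supp\pi_n\cap\ZZ_n$. By Lemma~\ref{lem:reduction} and (ii), $\pi_{S_n}$ converges along a further subsequence to a solution $\hat\pi$ of \eqref{eq:BKinf}. The measures $\pi_n+\pi_{S_n}$ have $c$-monotone support. By Lemma~\ref{lem:OT}, so does $\bar\pi+\hat\pi$, which proves (iii).

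For (iv), we use the following consequence of Lemmas~\ref{lem:OT} and \ref{lem:regular}(i): two plans with second marginal $\nu_2$ coincide if the union of their supports is $c$-monotone. Indeed, on that union $x$ is a function of $y$ for almost every $y$. Since $\Sol(\nu_1,\nu_2)$ is convex, it therefore consists of a single plan $\pi^*$. If $w\equiv1$, then $\EE\ge0$, with equality only at $\pi^*$. Hence (i) and (ii) give the first two limits. Every accumulation point $\bar\pi$ of $(\pi_n)$ has second marginal $\nu_2$, so (iii) implies $\bar\pi=\pi^*$.
\end{proof}

We finally return to the identification problem. Let $\mu_1^\dagger\in\Prob(\Omega_1)$ be an arbitrary unknown marginal, and let $\pi^\dagger\in\Sol(\mu_1^\dagger,\nu_2)$. Suppose that $k_n$ measurements are exact: they are the first $k_n$ terms of an independent sequence with law $\pi^\dagger$. In the other $n$ measurements, the origin has been replaced by independent noise with law $\nu_1$. These form the set $\ZZ_n$ for $w\equiv1$. It is not known which measurements are exact.

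\begin{corollary}\label{cor:threshold}
Let $(\pi_n,\mu_1^n)$ solve the bilevel problem \eqref{eq:BKn} posed for all $n+k_n$ measurements. Almost surely,
\[
(\pi_n,\mu_1^n)\weak
\begin{cases}
(\pi^\dagger,\mu_1^\dagger)&\text{if }k_n/\sqrt n\to\infty,\\
(\pi^*,\nu_1)&\text{if }k_n/\sqrt n\to0 .
\end{cases}
\]
\end{corollary}

\begin{proof}
The measurements are almost surely distinct. By Lemma~\ref{lem:reduction}, those in $\supp\pi_n$ form a largest $c$-monotone subset $S_n$ of the data. The exact measurements form a $c$-monotone set, so $\#S_n\ge\max\{k_n,L_n\}$.

In the first case, $S_n$ contains at most $L_n=o(k_n)$ corrupted points. It thus contains all but $o(k_n)$ of the exact ones, and $\pi_{S_n}\weak\pi^\dagger$. In the second case, $\#(S_n\cap\ZZ_n)\ge L_n-k_n$, and Theorem~\ref{thm:main}(iv) gives $\pi_{S_n}\weak\pi^*$. In both cases the second marginal of $\pi_n$ tends to $\nu_2$. The argument of Step~4 above shows that $\pi_n$ has the same limit as $\pi_{S_n}$.
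\end{proof}

\begin{remark}
Comparison with \cite{LS77,VK77} gives $\kappa_1=2$, and for $d=1$ Theorem~\ref{thm:main}(i) becomes the formula of \cite{DZ95}. Some restriction on $w$ is necessary, since unbounded densities can change the growth exponent already for $d=1$, see \cite{Dub23}. For $d\ge2$, we do not determine $\kappa_d$ beyond the bounds of Lemma~\ref{lem:kappa}. The critical regime of Corollary~\ref{cor:threshold}, where $k_n$ is proportional to $\sqrt n$, also remains open.
\end{remark}

\end{document}
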